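# ON THE RATE OF CONVERGENCE OF THE PLANAR HARD CORE BIRTH-AND-DEATH PROCESS AT HIGH ACTIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the hard core birth-and-death process with activity $z$ on the square torus of side $L$, the relaxation time is shown to lie between $z^{cL}$ and $z^{CL}$, provided that $L$ is large and $\log z\ge CL$. In this range the lower bound holds for every sampler which leaves most discs nearly in place at each step. It follows from a rigidity theorem: a packing of the torus which falls short of Thue's bound by less than a small multiple of $L$ discs is close to a single lattice.

*Key words and phrases:* Circle packing, crystallization, hard discs, slow mixing, spatial birth-and-death processes, spectral gap.

## 1. Introduction

In the hard core birth-and-death process, points are proposed at rate $z$ per unit area and accepted if no other point is closer than 1, and every point dies at rate 1. The equilibrium distribution is the hard disc gas, and the process is a standard way of simulating it (Preston (1977), Ripley (1977)). Lotwick and Silverman (1981) proved that the convergence is geometric, and Møller (1989) extended their argument to general spatial birth-and-death processes. Both proofs wait for the empty configuration. In a window of side $L$ and for large $z$, this takes a time $z^{\Theta(L^2)}$. The subject of this paper is the true size of the exponent.

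Later work concerns fast convergence at low activity. Bertini *et al.* (2002) obtained a spectral gap which is uniform in the window, and the criterion of Kondratiev *et al.* (2013) gives such a gap for $\pi z<7.55$, as computed by Göbel *et al.* (2026); see also Kuchukova *et al.* (2026). Slow convergence is known for lattice hard core models (Borgs *et al.* (1999)). In the continuum, Kahle (2012) constructed exceptional packings which trap the Metropolis algorithm with small displacements, but births and deaths destroy such traps. We know of no earlier superpolynomial lower bound for the birth-and-death process in the plane.

We show that on a large torus, and for $\log z\ge CL$, the exponent is of order $L$. The equilibrium distribution then splits into single crystals, and a change of crystal requires the temporary loss of order $L$ discs. The restriction on $z$ is essential for the proof. We make no claim for fixed $z$ and $L\to\infty$, which is the setting of the phase transition problem for hard discs.

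Section 2 contains definitions and some classical geometry. In Section 3 the results are stated and the rate of convergence is derived from the rigidity theorem, which is proved in Section 4.

## 2. Preliminaries on hard core processes and disc packings

Let $\mathbb T=\mathbb R^2/L\mathbb Z^2$ with $L\ge10$. A *packing* is a set $X\subset\mathbb T$ whose points have mutual distances at least 1. Let $\Omega_n$ be the set of packings with $n$ points, and let $\lambda$ be the measure which equals $dx_1\cdots dx_n/n!$ on $n$-point configurations. The process is reversible with respect to
$$\mu(dX)=Z^{-1}z^{|X|}\lambda(dX),\qquad X\in\textstyle\bigcup_n\Omega_n ,$$
where $Z$ is the normalizing constant. Its Dirichlet form and relaxation time are
$$\mathcal E(f)=\int\sum_{x\in X}\{f(X)-f(X\setminus x)\}^2\mu(dX),\qquad \tau=\sup_f\frac{\operatorname{Var}_\mu f}{\mathcal E(f)} .$$

Let $Q_t$ be the transition kernel, and put
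$$\Delta(t)=\sup_X\sup_F|Q_t(X,F)-\mu(F)|,\qquad t_{\rm mix}=\inf\{t:\Delta(t)\le1/4\}.$$
Let $\theta$ be the supremum of all $a$ with $\Delta(t)=O(e^{-at})$. Thus $e^{-\theta}$ is the best geometric rate in the theorems of Lotwick and Silverman and of Møller. The spectral theorem and the submultiplicativity of $2\Delta(t)$ give
$$\tau\le1/\theta\le t_{\rm mix}/\log2 . \tag{2.1}$$

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We identify $\mathbb R^2$ with $\mathbb C$ and write $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$ for the triangular lattice. Put
$$N_*=2L^2/\sqrt3,\qquad D(X)=N_*-|X| .$$
Thue's theorem states that the *deficiency* $D(X)$ is non-negative.

A packing is *saturated* if no point can be added. Every packing $X$ is contained in a saturated one, obtained by adding at most $D(X)$ points. For a saturated packing we fix a Delaunay triangulation of $\mathbb T$, and we let $d(T)$ be the length of the longest side of the triangle $T$ minus 1. The next lemma is a quantitative form of the Delaunay proof of Thue's theorem (cf. Chang and Wang (2010)).

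**LEMMA 2.1.** *For a saturated packing, all triangles have sides in $[1,2)$ and angles in $(30^\circ,120^\circ)$, and*
$$\sum_Td(T)\le C\,D(X). \tag{2.2}$$

PROOF. The circumradii are less than 1, so the sine rule gives the first assertion. Let $\gamma\in[60^\circ,120^\circ)$ be the largest angle of $T$, enclosed by sides $a$ and $b$. Then
$$e(T):=\tfrac12ab\sin\gamma-\sqrt3/4\ge0 .$$
There are $2|X|$ triangles, so $\sum e(T)=\sqrt3D(X)/2$.

If $\gamma\le110^\circ$, then $e(T)\ge c\{(a-1)+(b-1)+(\gamma-60^\circ)\}\ge c\,d(T)$.

If $\gamma>110^\circ$, the longest side has length at least $2\sin55^\circ$. By the Delaunay property, the triangle $T'$ across this side has an opposite angle below $70^\circ$. One of its other angles therefore exceeds $55^\circ$, and its area is at least $\sin^255^\circ>0.67$. Hence $d(T)\le1\le5e(T')$. Each $T'$ is used at most three times. □

## 3. On the rate of convergence to equilibrium at high activity

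**THEOREM 3.1.** *There are absolute constants $c,C,L_0$ such that, for $L\ge L_0$ and $\log z\ge CL$, each of $\tau$, $1/\theta$ and $t_{\rm mix}$ lies in the interval*
$$[\,z^{cL},\ z^{CL}\,]. \tag{3.1}$$
*The upper bounds hold for all $L\ge10$ and $z\ge2$.*

The lower bound rests on a deterministic result. Call a lattice $\Gamma$ a *$\delta$-crystal* if $L\mathbb Z^2\subset\Gamma$ and $\Gamma=A\Lambda$, where the matrix $A$ is within $\delta$ of a rotation in operator norm. Say that $X$ is *$\delta$-close* to $\Gamma$ if, for some $x_0$, all but at most $\delta L^2$ points of $X$ are within distance $\delta$ of $\Gamma+x_0$.

**THEOREM 3.2.** *For every $\delta>0$ there are $\varepsilon>0$ and $L_0$ such that, for $L\ge L_0$, every packing of $\mathbb T$ with $D(X)\le\varepsilon L$ is $\delta$-close to a $\delta$-crystal.*

Call a step from $X$ to $X'$ *local* if, after a suitable translation of $X'$, all but at most $L^2/4$ points of $X$ can be matched with distinct points of $X'$ at distance at most $1/100$.

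**COROLLARY 3.1.** *There are absolute constants $c,C,\varepsilon,L_0$ such that the following holds for $L\ge L_0$.*

(a) *If $\log z\ge CL$, then every Markov chain with local steps and invariant distribution $\mu$, reversible or not, has total variation mixing time at least $z^{cL}$.*

(b) *If $n\ge N_*-\varepsilon L$, then $\Omega_n$ is the disjoint union of two sets which are interchanged by a quarter turn and between which no local step is possible. There are such $n$ with $\lambda(\Omega_n)>0$.*

*Remarks.* (i) Taking $L$ proportional to $\log z$ in (3.1) gives $\tau\ge\exp\{c(\log z)^2\}$. So no bound which is polynomial in the activity and the area can hold in the plane.

(ii) Part (a) covers the Metropolis–Hastings algorithm of Geyer and Møller (1994), displacement moves, and block updates which change at most $L^2/4$ discs. Part (b) shows that the algorithm of Ripley (1977) with a fixed number $n\ge N_*-\varepsilon L$ of points is reducible.

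(iii) The order $L$ in Theorem 3.2 cannot be improved. Fill one half of the torus with $\Lambda$ and the other with $i\Lambda$, leaving strips of width 1 empty. The deficiency is $O(L)$, and for small $\delta$ the packing is not $\delta$-close to any $\delta$-crystal.

(iv) Stability theorems such as that of Gruber (2001) say that most points of a nearly optimal configuration have nearly hexagonal surroundings. This does not exclude two grains. A grain boundary of small angle contains few defects, and its cost is spread over many very small strains. Related rigidity results concern sticky discs, which admit no elastic deformation (Friedrich *et al.* (2021)), hard discs with a prescribed neighbour structure (Gaál (2014)), and elastic energies with dislocations (Müller *et al.* (2014), Lauteri and Luckhaus (2016)). Theorem 3.2 assumes only the number of discs.

(v) The lower bounds use the periodic boundary conditions. We do not prove them for windows with a free boundary.

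In the rest of this section we assume Theorem 3.2 and prove Theorem 3.1 and Corollary 3.1. The first lemma shows that the crystal is conserved by local steps.

**LEMMA 3.1.** *The following holds for a sufficiently small absolute constant $\delta$. Let $X$ and $X'$ have deficiency at most $\delta L^2$ and be $\delta$-close to $\delta$-crystals $\Gamma$ and $\Gamma'$. If the step from $X$ to $X'$ is local, then $\Gamma=\Gamma'$.*

PROOF. The dual lattice $\Gamma^*=\{q:q\cdot\Gamma\subset2\pi\mathbb Z\}$ is contained in $(2\pi/L)\mathbb Z^2$ and has a basis of vectors of length at most 8. Let $q$ be one of them, and put $\Sigma=\sum_{y\in X'}e^{iq\cdot y}$.

At least $3N_*/4$ points of $X'$ are matched with points of $X$ which lie within $\delta$ of $\Gamma+x_0$. Their phases $q\cdot y$ are within $8(\delta+1/100)\le0.1$ of a common value modulo $2\pi$. Since $|X'|\le N_*$, we get $|\Sigma|\ge N_*/3$.

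On the other hand, $\Gamma'/L\mathbb Z^2$ has $(1+O(\delta))N_*$ elements, and no two points of $X'$ are within $\delta$ of the same point. Hence
$$|\Sigma|=\Big|\sum_{y\in\Gamma'/L\mathbb Z^2}e^{iq\cdot y}\Big|+O(\delta N_*).$$
The last sum vanishes unless $q\in\Gamma'^*$. Thus $\Gamma^*\subset\Gamma'^*$. The index is $1+O(\delta)$, so it equals 1. □

Next we show that the deficiency is small in equilibrium. A square torus never carries a perfect triangular lattice, but a slightly tilted one nearly fits.

**LEMMA 3.2.** *For $0<\zeta<1$ and $L\ge L_0(\zeta)$ there is a lattice $\Gamma\supset L\mathbb Z^2$ with minimal distance at least $1+2\zeta/L$ and with at least $N_*-12\zeta L$ points modulo $L\mathbb Z^2$.*

PROOF. Consider $v=a+i\sqrt3\,b\in\Lambda$, where $a$ and $b$ are integers such that $a/\sqrt3$ and $\sqrt3\,b$ are within $\zeta/4$ of integers. Then some $v'\in\Lambda$ satisfies $|v'-iv|\le\zeta/2$.

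The admissible values of $a$, and those of $b$, have gaps bounded by some $K=K(\zeta)$. Fix an admissible $a\in[L-4-K,L-4]$, and let $b$ increase from 0 through its admissible values. As long as $|v|\le L$ we have $b=O(\sqrt{KL})$, so $|v|$ increases in steps of size $O(K^{3/2}L^{-1/2})$. For large $L$ we can therefore arrange that $L-4\zeta\le|v|\le L-3\zeta$.

The real linear map
$$Bw=\{vw+(\operatorname{Im}w)(v'-iv)\}/L$$
sends $L$ to $v$ and $iL$ to $v'$. Its singular values lie in $[1-5\zeta/L,\,1-2\zeta/L]$. Take $\Gamma=B^{-1}\Lambda$, which has $|\det B|\,N_*$ points modulo $L\mathbb Z^2$. □

**LEMMA 3.3.** *With $D=N_*-n$,*
$$\lambda(\Omega_n)\le L^{-2n}\exp\{CL(D+L)\}. \tag{3.2}$$

PROOF. Divide $[0,L)^2$ into equal square cells of side between $1/200$ and $1/100$, and order them column by column from the left. A cell contains at most one point, and there are at most $e^{CL^2}$ choices of the occupied cells. Fix one choice, and list the points $y_1,\dots,y_n$ in the order of their cells. Let $P_k$ be the set of points at distance exactly 1 from two of $y_1,\dots,y_{k-1}$, and put $e_k=\min\{1,\operatorname{dist}(y_k,P_k)\}$.

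We claim that
$$\sum_ke_k\le C(D+L). \tag{3.3}$$
Saturate the packing and triangulate it. Discard $y_k$ if it is within distance 2 of the left edge of the square, or is adjacent to an added point, or is a vertex of a triangle with $d(T)>d_0$. Here $d_0$ is so small that $d(T)\le d_0$ forces all angles of $T$ to be within $1^\circ$ of $60^\circ$. By Lemma 2.1, at most $C(D+L)$ points are discarded.

For any other $y_k$, take a triangle $T$ at $y_k$ which contains the leftward direction. Its other two vertices belong to the original packing and lie in earlier columns, so $e_k\le C\,d(T)$. Now (3.3) follows from (2.2).

Only a bounded number of points of $P_k$ lie within distance 1 of a given cell. So for fixed $y_1,\dots,y_{k-1}$, the integral of $e^{-Le_k}$ over the cell of $y_k$ is at most $C/L^2$. By (3.3) we have $1\le e^{CL(D+L)}\prod_ke^{-Le_k}$ on $\Omega_n$. Integrating over $y_n,\dots,y_1$ in turn gives (3.2). □

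**LEMMA 3.4.** *For $0<\varepsilon<1$ there are $L_0$ and $C_0$ such that $\mu(D\ge\varepsilon L)\le z^{-\varepsilon L/2}$ whenever $L\ge L_0$ and $\log z\ge C_0L$.*

PROOF. Put $w=z/L^2$ and $\zeta=\varepsilon/100$. Each point of the lattice in Lemma 3.2 may be moved freely in a disc of radius $\zeta/L$. Therefore
$$Z\ge w^{N_*-12\zeta L}\zeta^{2N_*}.$$
If $C_0$ is large, then $e^{CL}/w\le w^{-3/4}\le1/2$, and (3.2) gives
$$Z\,\mu(D\ge\varepsilon L)\le w^{N_*}e^{CL^2}\sum_{n:\,N_*-n\ge\varepsilon L}(e^{CL}/w)^{N_*-n}\le2e^{CL^2}w^{N_*-3\varepsilon L/4}.$$
Hence $\mu(D\ge\varepsilon L)\le e^{C'L^2}w^{-0.63\varepsilon L}$, with $C'$ depending only on $\varepsilon$. This is at most $z^{-\varepsilon L/2}$ for large $C_0$. □

PROOF OF THE LOWER BOUNDS AND OF COROLLARY 3.1. Take $\delta$ from Lemma 3.1 and the corresponding $\varepsilon<1$ from Theorem 3.2. Let $L$ be large and put $\mathcal G=\{D\le\varepsilon L\}$. Every $X\in\mathcal G$ is $\delta$-close to a $\delta$-crystal $\Gamma(X)$. By Lemma 3.1 this crystal is unique (take $X'=X$), and it is unchanged by local steps within $\mathcal G$.

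A lattice which is invariant under a quarter turn is a square lattice, so $\Gamma(iX)=i\Gamma(X)\ne\Gamma(X)$. Choose one member from each of the finitely many pairs $\{\Gamma,i\Gamma\}$ of $\delta$-crystals. Let $S$ be the set of $X\in\mathcal G$ whose crystal has been chosen. Then $\mathcal G$ is the disjoint union of $S$ and $iS$, and no local step leads from one to the other. Together with Lemma 3.2, this proves Corollary 3.1(b).

Now let $\log z\ge CL$. Lemma 3.4 gives $\mu(D\ge\varepsilon L/2)\le z^{-\varepsilon L/4}$. Since $\mu$ is invariant under quarter turns, $0.4\le\mu(S)\le0.5$.

Start a chain as in Corollary 3.1(a) from $\mu(\cdot\mid S)$. At each step it is outside $\mathcal G$ with probability at most $3z^{-\varepsilon L/4}$. So after $m$ steps it is still in $S$ with probability at least $1-3mz^{-\varepsilon L/4}$. This proves (a).

Finally, take $f=1_S$. If $f(X)\neq f(X\setminus x)$, then $X\setminus x\notin\mathcal G$, and so $D(X)\ge\varepsilon L/2$. Thus $\mathcal E(f)\le N_*z^{-\varepsilon L/4}$, while $\operatorname{Var}_\mu f\ge1/5$. Hence $\tau\ge z^{cL}$, and (2.1) gives the other lower bounds in (3.1). □

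The upper bound is an adaptation of the canonical path method of Jerrum and Sinclair (1989), in the sweeping form used for lattice spin systems (Martinelli (1999)).

**LEMMA 3.5.** *For $L\ge10$ and $z\ge2$ we have $\tau\le z^{CL}$ and $t_{\rm mix}\le z^{CL}$.*

PROOF. Divide $\mathbb T$ into $n=\lfloor L\rfloor$ vertical strips of equal width. Each holds at most $CL$ points. Let $X$ and $Y$ be independent with law $\mu$, and transform $X$ into $Y$ one point at a time:

1. Delete the points of $X$ in strips 1 and 2.
2. For $k=2,\dots,n-1$, delete the points of $X$ in strip $k+1$ and then insert the points of $Y$ in strip $k$.
3. Insert the points of $Y$ in strips $n$ and 1.

All intermediate configurations are packings. By allowing idle steps, we may assume that there are at most $CL^2$ steps and that each belongs to a non-random stage of the procedure.

Fix a step, and let $W$ be the larger of its two configurations. For a non-random $k$, let $A$ consist of strips $2,\dots,k-1$, let $B$ consist of strips $k+2,\dots,n$, and let $R$ consist of the remaining three strips. We can choose $k$ so that $W$ is the union of $Y\cap A$, $X\cap B$ and a subset of $(X\cup Y)\cap R$.

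Write $Z(A)$ for the partition function of the region $A$. Sum over the ways of attributing the points of $W\cap R$ to $X$ or to $Y$, and drop the exclusion between the points which are used in $W$ and those which are not. This shows that the law of $W$ has $\lambda$-density at most
$$2^{|W\cap R|}z^{|W|}Z(A^c)Z(B^c)/Z^2 .$$
Now $Z(A^c)\le Z(B)Z(R)$ and $Z(B^c)\le Z(A)Z(R)$. Also $Z(A)Z(B)\le Z$, because $A$ and $B$ are at distance at least 1, and $Z(R)\le z^{CL}$. So the law of $W$ is at most $z^{CL}\mu$. By the Cauchy–Schwarz inequality,
$$2\operatorname{Var}_\mu f=E\{f(X)-f(Y)\}^2\le CL^4z^{CL}\mathcal E(f),$$
which is the bound on $\tau$.

For any initial packing, all initial points have died by time $t_0=\log(8N_*)$ with probability at least $7/8$. On that event the state is a subset of the proposals which are still alive, and these form a Poisson process of intensity at most $z$. The corresponding part of the law is therefore at most $Z\mu$. It follows that
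$$\Delta(t_0+s)\le\tfrac18+\tfrac12Z^{1/2}e^{-s/\tau}.$$
Since $\log Z\le N_*\log z+L^2$, we obtain $t_{\rm mix}\le z^{CL}$. □

By (2.1), this completes the proof of Theorem 3.1, given Theorem 3.2.

## 4. On the rigidity of nearly optimal packings

We now prove Theorem 3.2. We attach to the packing a function which solves the Helmholtz equation up to an error of total mass $O(D)$. The equation is linear and does not refer to the orientation of the crystal. It transports the amplitudes and phases of the three basic waves across the whole torus, however the defects are arranged. A relation between the three phases then forces each of them to be linear.

We may assume that $X$ is saturated, since the conclusion passes to subsets. Let $D(X)\le\varepsilon L$, where $\varepsilon$ is small and $L\ge1/\varepsilon$. Write $\langle f\rangle$ for the average of $f$ over $\mathbb T$, and put
$$\kappa=4\pi/\sqrt3,\qquad r=\varepsilon^{-1/4}L^{1/2}.$$
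On a Delaunay triangle with barycentric coordinates $\ell_1,\ell_2,\ell_3$, define
$$\Psi=\cos2\pi\ell_1+\cos2\pi\ell_2+\cos2\pi\ell_3 .$$
On an equilateral triangle this is one of Lamé's classical Neumann eigenfunctions. For the packing $\Lambda$ of the plane the same recipe gives
$$\Psi_0(x)=\sum_{j=0}^2\cos(k_j\cdot x),\qquad k_j=\rho^jk_0,\quad|k_0|=\kappa,$$
where $\rho$ is the rotation by $120^\circ$.

**LEMMA 4.1.** *The function $\Psi$ is Lipschitz with an absolute constant. Moreover $|\Psi|\le3$, $\Psi=3$ on $X$, and $\langle\Psi^2\rangle=3/2$. The distribution $F=(\nabla^2+\kappa^2)\Psi$ is a measure with $|F|(\mathbb T)\le CD(X)$.*

PROOF. On the edge $\ell_3=0$ we have $\Psi=1+2\cos2\pi\ell_1$, so $\Psi$ is continuous. By Lemma 2.1 the gradients $\nabla\ell_i$ are bounded. The mean of $\Psi^2$ over a triangle is affine invariant, so it equals the mean of $\Psi_0^2$, which is $3/2$.

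Inside $T$ we have $|\nabla\ell_i|^2=4/3+O(d(T))$, so $(\nabla^2+\kappa^2)\Psi=O(d(T))$ there. On the edge $\ell_3=0$,
$$\nabla\Psi=-2\pi\sin(2\pi\ell_1)(\nabla\ell_1-\nabla\ell_2).$$
The normal component of $\nabla\ell_1-\nabla\ell_2$ vanishes for an equilateral triangle, so it is $O(d(T))$. Integration by parts on each triangle and (2.2) give the last assertion. □

Let $s(x)$ be the sum of $d(T)$ over the triangles of the periodic lift which meet the disc $B(x,r)$, and put $\sigma(x)=\min\{1,s(x)\}+1/r$. By (2.2),
$$\langle\sigma\rangle\le Cr^2D(X)/L^2+1/r\le C\varepsilon^{1/2}. \tag{4.1}$$

**LEMMA 4.2.** *For every $x$ there is a rigid motion $g$ such that the mean of $|\Psi-\Psi_0\circ g|$ over $B(x,r)$ is at most $C\sigma(x)$.*

PROOF. We may assume that $s=s(x)\le d_0$, with $d_0$ as in the proof of Lemma 3.3, since otherwise the assertion is trivial. Then every vertex in $B=B(x,r)$ has degree 6. As $B$ is simply connected, the triangulation can be developed onto that of $\Lambda$. This gives a continuous map $u:B\to\mathbb R^2$ which on each triangle is the restriction of an orientation preserving affine map onto a triangle of $\Lambda$. We have $\Psi=\Psi_0\circ u$ on $B$.

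On $T$ the matrix $\nabla u$ is within $C\,d(T)$ of a rotation. The tangential derivatives agree on the common edge of $T$ and $T'$, so the jump of $\nabla u$ there is at most $C\{d(T)+d(T')\}$. Thus $\nabla u$ has total variation at most $Cs$ in $B$.

By the $L^1$ Poincaré inequality, $\nabla u$ is within $Cs/r$ of a constant matrix in mean over $B$. Its mean distance from the rotations is at most $Cs/r^2$, so this matrix may be taken to be a rotation. A second application of the Poincaré inequality gives a rigid motion $g$ such that $|u-g|$ has mean at most $Cs$. Finally, $\Psi_0$ is Lipschitz. □

Fix a smooth radial probability density $\varphi$, supported in the open unit disc, with $\hat\varphi\ge0$. A convolution square will do. Put $\varphi_r(y)=r^{-2}\varphi(y/r)$ and define the *local amplitudes*
$$a_\xi(x)=2\int_{\mathbb R^2}\Psi(x+y)e^{-i\xi\cdot y}\varphi_r(y)\,dy .$$
These are smooth functions on $\mathbb T$, bounded by 6. From now on $|\xi|=\kappa$, and $\oint d\xi$ denotes integration over this circle with respect to arc length.

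**LEMMA 4.3.** *There is a function $G\ge0$ with $\langle G\rangle\le C\varepsilon^{1/2}/L$ such that, for all $x$ and $\xi$,*
$$|\xi\cdot\nabla a_\xi-i\kappa^2a_\xi|\le G, \tag{4.2}$$
$$r\oint|a_\xi(x)|^2d\xi\le C, \tag{4.3}$$
$$|a_\xi|\le1+C\sigma,\qquad\big||a_\xi|-|a_{\rho\xi}|\big|\le C\sigma,\qquad\big|a_\xi a_{\rho\xi}a_{\rho^2\xi}-|a_\xi|^3\big|\le C\sigma. \tag{4.4}$$
*Furthermore, for each $x$ there is a vector $k$ with $|k|=\kappa$ such that, for all $\xi$,*
$$|a_\xi(x)|\ge1-C\sigma(x)-Cr^2|\xi-k|^2. \tag{4.5}$$

PROOF. The function $K(y)=e^{-i\xi\cdot y}\varphi_r(y)$ satisfies
$$(\nabla^2+\kappa^2)K=e^{-i\xi\cdot y}\nabla^2\varphi_r-2i(\xi\cdot\nabla K+i\kappa^2K).$$
Integrating against $\Psi(x+y)$ gives
$$i(\xi\cdot\nabla a_\xi-i\kappa^2a_\xi)(x)=\int K(y)F(x+dy)-\int\Psi(x+y)e^{-i\xi\cdot y}\nabla^2\varphi_r(y)\,dy .$$
So (4.2) holds with $G=|F|*\varphi_r+C/r^2$. By Lemma 4.1, $\langle G\rangle\le C(\varepsilon+\varepsilon^{1/2})/L$.

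For fixed $x$, the function $\xi\mapsto a_\xi(x)$ is the restriction to the circle of the Fourier transform $\hat h$ of $h(y)=2\Psi(x+y)\varphi_r(y)$. The one-dimensional Sobolev inequality on radial segments of length $1/r$ gives
$$\oint|\hat h|^2\le C\big(r\|\hat h\|_2^2+r^{-1}\|\nabla\hat h\|_2^2\big).$$
Since $h$ is supported in $B(0,r)$, Plancherel's theorem bounds the right hand side by $Cr\|h\|_2^2\le C/r$. This is (4.3).

By Lemma 4.2, we make an error $O(\sigma(x))$ in $a_\xi(x)$ if we replace $\Psi(x+y)$ by
$$\sum_{j=0}^2\cos(k_j\cdot y+\beta_j).$$
Here $k_j=\rho^jk_0$, $|k_0|=\kappa$ and $\beta_0+\beta_1+\beta_2=0$, and these parameters depend on $x$ only. Hence
$$a_\xi(x)=\sum_{j,\pm}e^{\pm i\beta_j}\hat\varphi(r(\xi\mp k_j))+O(\sigma(x)).$$
Given $\xi$, permute the indices cyclically, and change all signs if necessary, so that $k_0$ is the nearest to $\xi$ of the six vectors $\pm k_j$. The other five are at distance at least $\kappa/2$ and contribute $O(1/r)$. The same applies to $\rho^j\xi$ and $k_j$. As $\hat\varphi$ is radial,
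$$a_{\rho^j\xi}(x)=m\,e^{i\beta_j}+O(\sigma(x)),\qquad m=\hat\varphi(r(\xi-k_0))\in[0,1].$$
This gives (4.4). It also gives (4.5), because $\hat\varphi(w)\ge1-C|w|^2$. □

We shall use repeatedly that every translation of $\mathbb T$ can be written as $s\xi+t\rho\xi$ with $|s|,|t|\le L$. The next lemma says that the crystal has one orientation, with precision $1/r$.

**LEMMA 4.4.** *There is a $\xi$ with $\big\langle\big|1-|a_\xi|^3\big|\big\rangle\le C\varepsilon^{1/3}$.*

PROOF. Put $b_\xi=|a_\xi|^3$. By (4.2), $|\xi\cdot\nabla b_\xi|\le3|a_\xi|^2G$. So for $|t|\le L$,
$$\langle|b_\xi(\cdot+t\xi)-b_\xi|\rangle\le U(\xi):=3L\langle|a_\xi|^2G\rangle .$$
By (4.4),
$$V(\xi):=\langle|b_\xi-b_{\rho\xi}|\rangle\le C\langle\sigma(|a_\xi|^2+|a_{\rho\xi}|^2)\rangle .$$
Consequently, for every translation $h=s\xi+t\rho\xi$,
$$\langle|b_\xi(\cdot+h)-b_\xi|\rangle\le U(\xi)+2V(\xi)+U(\rho\xi).$$
Averaging over $h$ gives the same bound for $\langle|b_\xi-\langle b_\xi\rangle|\rangle$.

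By (4.3) and (4.1), $r\oint(U+V)\,d\xi\le C\varepsilon^{1/2}$. Hence there is a point $x$ with
$$\sigma(x)+r\oint|b_\xi(x)-\langle b_\xi\rangle|\,d\xi\le C\varepsilon^{1/2}. \tag{4.6}$$
Take $k$ as in (4.5), and consider the arc of length $\varepsilon^{1/6}/r$ centred at $k$. On this arc $b_\xi(x)\ge1-C\varepsilon^{1/3}$. By (4.6), the arc contains a $\xi$ with $|b_\xi(x)-\langle b_\xi\rangle|\le C\varepsilon^{1/3}$. For this $\xi$ we have $\langle b_\xi\rangle\ge1-C\varepsilon^{1/3}$. Since $b_\xi\le1+C\sigma$, the lemma follows from (4.1). □

Fix this $\xi$ and put $\xi_j=\rho^j\xi$ for $j=0,1,2$. For $q\in(2\pi/L)\mathbb Z^2$ and a function $f$ on $\mathbb T$, write $\hat f(q)=\langle fe^{-iq\cdot x}\rangle$. The argument for the last lemma is in the spirit of the linearity test of Blum *et al.* (1993).

**LEMMA 4.5.** *For $j=0,1,2$ there is a $q_j\in(2\pi/L)\mathbb Z^2$ with*
$$|q_j-\xi_j|\le C/r,\qquad|\hat\Psi(q_j)|\ge\tfrac12-C\varepsilon^{1/3}. \tag{4.7}$$

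PROOF. Write $f\approx g$ if $\langle|f-g|\rangle\le C\varepsilon^{1/3}$. Let $u_j=a_{\xi_j}/|a_{\xi_j}|$, with $u_j=1$ where $a_{\xi_j}=0$. Lemma 4.4, (4.4) and (4.1) give
$$u_j\approx a_{\xi_j},\qquad u_0u_1u_2\approx1 .$$
Integrating (4.2) along lines, we get
$$u_j(\cdot+t\xi_j)\approx e^{i\kappa^2t}u_j,\qquad|t|\le L. \tag{4.8}$$

For $|t|\le L$ put $g_t=u_0(\cdot+t\xi_1)\,\overline{u_0}$. By (4.8) with $j=0$, we have $g_t(\cdot+s\xi_0)\approx g_t$ for $|s|\le L$. Since $u_0\approx\overline{u_1u_2}$, (4.8) with $j=1$ gives
$$g_t\approx e^{-i\kappa^2t}\,\overline{u_2(\cdot+t\xi_1)}\,u_2 .$$
So (4.8) with $j=2$ shows that also $g_t(\cdot+s\xi_2)\approx g_t$. Therefore $g_t(\cdot+h)\approx g_t$ for every $h$, and $g_t\approx\langle g_t\rangle$. As $|g_t|=1$, it follows that $|\langle g_t\rangle|\ge1-C\varepsilon^{1/3}$.

For an arbitrary translation $h=s\xi_0+t\xi_1$ we have $u_0(\cdot+h)\overline{u_0}\approx e^{i\kappa^2s}g_t$. Hence
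$$|\langle u_0(\cdot+h)\overline{u_0}\rangle|\ge1-C\varepsilon^{1/3}\quad\text{for all }h .$$
Square this inequality and average over $h$. By Parseval's identity, $\sum_q|\hat u_0(q)|^4\ge1-C\varepsilon^{1/3}$. Since $\sum_q|\hat u_0(q)|^2=1$, some $q_0$ satisfies $|\hat u_0(q_0)|\ge1-C\varepsilon^{1/3}$.

The Fourier coefficient of $a_{\xi_0}$ at $q_0$ is $2\hat\Psi(q_0)\hat\varphi(r(\xi_0-q_0))$, and $a_{\xi_0}\approx u_0$. So this coefficient has modulus at least $1-C\varepsilon^{1/3}$. Now $\hat\varphi\le1$, $|\hat\Psi|\le3$, and $\hat\varphi$ tends to 0 at infinity. This gives (4.7) for $j=0$. The cases $j=1,2$ follow by cyclic permutation. □

PROOF OF THEOREM 3.2. Let $\alpha_j$ be the argument of $\hat\Psi(q_j)$, and put
$$P(x)=\sum_{j=0}^2\cos(q_j\cdot x+\alpha_j).$$
By (4.7) the six vectors $\pm q_j$ are distinct, so $\langle P^2\rangle=3/2$. Moreover $\langle\Psi P\rangle=\sum_j|\hat\Psi(q_j)|$. Lemma 4.1 and (4.7) now give
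$$\langle(\Psi-P)^2\rangle\le C\varepsilon^{1/3}.$$

The function $\Psi-P$ is bounded and Lipschitz with absolute constants. Hence $|(\Psi-P)(y)|^4\le C\int_{B(y,1/2)}(\Psi-P)^2$ for every $y$. For $y\in X$ these discs are disjoint and $\Psi(y)=3$, so
$$\sum_{y\in X}\{3-P(y)\}^4\le C\varepsilon^{1/3}L^2. \tag{4.9}$$

Let
$$\Gamma=\{x:\ q_0\cdot x\in2\pi\mathbb Z,\ q_1\cdot x\in2\pi\mathbb Z\}.$$
This lattice contains $L\mathbb Z^2$. The lattice defined in the same way from $\xi_0$ and $\xi_1$ is a rotation of $\Lambda$, so $\Gamma$ is a $(C/r)$-crystal by (4.7). Choose $x_0$ with $q_j\cdot x_0+\alpha_j=0$ for $j=0,1$. Then
$$3-P(y)\ge\sum_{j=0,1}\{1-\cos q_j\cdot(y-x_0)\}\ge c\,\operatorname{dist}(y,\Gamma+x_0)^2 .$$
By (4.9), at most $C\varepsilon^{1/3}\delta^{-8}L^2$ points of $X$ are further than $\delta$ from $\Gamma+x_0$. For $\varepsilon$ sufficiently small this number is at most $\delta L^2$, and also $C/r\le\delta$. This proves Theorem 3.2, and with it Theorem 3.1 and Corollary 3.1. □
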